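\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\title{The Number of Limits in Taylor Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taylor learning recovers an entire function from noiseless samples near one point, on the principle that local values determine the function. It is known to succeed in one variable under an exponential growth bound. We determine what remains of this principle without a growth bound. Local data may then identify the target even though no algorithm converges to it, and several successive limits are needed. In $d$ variables, the worst case requires exactly $d$ limits when the marginal has compact support, and exactly $d+1$ in general. The lower bounds hold for all measurable algorithms, with exact labels and a known subgaussian marginal. Any fixed growth bound reduces the number of limits to one.
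\end{abstract}

\section{Introduction}

An analytic function is determined by its values on a small set, so it is natural to try to learn one from the samples that fall in such a set. Schmidt \cite{schmidt} does this by estimating a Taylor polynomial from noiseless samples near a point. He proves a nonuniform guarantee for absolute loss in one variable, assuming that the marginal is subgaussian and that $|f^{(j)}(0)|\le K^j$ for some $K$. His proof selects a cutoff, then a degree, then a sample size, and each choice may depend on the target. A learner who does not know the target is left with an iterated limit. We ask when such limits can be merged into one, and how many must remain when they cannot.

The answer depends on the dimension. Suppose that labels are visible only in a bounded window, and that they determine the target among all entire functions. In $d$ variables, $d$ successive limits suffice if the marginal has compact support, and $d+1$ suffice in general. Neither number can be lowered. Two cases show what this means for ordinary learning algorithms.
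\begin{itemize}
\item On the line with the standard Gaussian marginal, no algorithm that reads labels only in a bounded window is consistent for all integrable entire functions.
\item An entire function $f$ of two variables is determined by its values on the arc $(t\sin t,\sin t)$, $0\le t\le1$. Yet no estimator of the single number $f(0,1)$ from exact samples on this arc is consistent for all $f$.
\end{itemize}
On the other hand, one limit suffices under any fixed growth bound, in every dimension and with no condition on tails. Schmidt's bound may thus be replaced by an arbitrarily weak one, but it cannot be removed.

Work on analytic extrapolation, such as \cite{dt,bdm,abw}, gives error bounds in classes with a prescribed domain of holomorphy or rate of growth. Our obstruction concerns consistency itself, for targets that have no singularities. Counting successive limits goes back to the towers of algorithms of Doyle and McMullen \cite{dm} and Hansen's solvability complexity index \cite{hansen}. Colbrook, Mezi\'c and Stepanenko \cite{cms} use it to study the learning of Koopman spectra.

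The closest mathematical precedent is Saint Raymond's theorem \cite{sr}, which expresses the Borel class of the inverse of a linear operator through iterated weak$^*$ sequential closures. In that generality arbitrarily large countable ordinals occur; see the survey \cite{ostrovskii}. Our category argument is adapted from this theory and its counterpart for Polish groups \cite{fs}. Dembo and Peres \cite{dp} gave related topological obstructions to consistent testing. What we add is a geometric formula for the number of limits in analytic continuation, the bound by the dimension, explicit curves attaining it, and a reduction that covers discontinuous algorithms with exact random data.

Section~\ref{sec:background} introduces the hulls that measure how far values propagate, and then the learning model. Section~\ref{sec:main} states and proves the theorem.

\section{Background}\label{sec:background}

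\subsection{Entire Functions and Analytic Hulls}

Let $D_R=\{z\in\C^d:\max_i|z_i|<R\}$, let $\Oc(D_R)$ be the holomorphic functions on $D_R$, and put $|F|_R=\sup_{D_R}|F|$. Write $F^*(z)=\overline{F(\bar z)}$, and call $F$ \emph{real} if $F=F^*$. The functions called real analytic in \cite{schmidt} equal their Taylor series on the whole line, so they are the real entire functions.

We use four standard facts about closed complex analytic subsets of a domain \cite{chirka,gr}. The second and third rest on coherence and Cartan's Theorems A and B, and the fourth is Remmert's theorem.
\begin{enumerate}
\item[(A1)] An analytic set is the locally finite union of its irreducible components. Each component has pure dimension and is not contained in the union of the others. A proper analytic subset of an irreducible set is nowhere dense in it and has smaller dimension.
\item[(A2)] The analytic subsets of $D_R$, or of $\C^d$, are exactly the common zero sets of families of holomorphic functions on that domain.
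\item[(A3)] Let $V$ be analytic in $D_r$ and let $R<r$. There are $G_1,\dots,G_m\in\Oc(D_r)$ vanishing on $V$ such that every $F\in\Oc(D_R)$ vanishing on $V\cap D_R$ equals $\sum_i a_iG_i$ for some $a_i\in\Oc(D_R)$.
\item[(A4)] The image of a proper holomorphic map between complex manifolds is analytic.
\end{enumerate}

\begin{definition}\label{def:hull}
For $Z\subset\C^d$, let $H_R(Z)$ be the common zero set in $D_R$ of all $F\in\Oc(D_R)$ that vanish on $Z\cap D_R$. The \emph{iterated hulls} of a compact set $S\subset\R^d$ are
\[
Z_0=S,\qquad Z_k=\bigcup_{R>0}H_R(Z_{k-1})\quad(k\ge1).
\]
\end{definition}

By (A2), $H_R(Z)$ is the smallest analytic subset of $D_R$ containing $Z\cap D_R$. It increases with $R$ and with $Z$. The sets $Z_0\subset Z_1\subset\cdots$ are Borel, and the involution $F\mapsto F^*$ shows that they and their hulls are invariant under conjugation. Translating $S$ by $v\in\R^d$ translates every $Z_k$ by $v$, because $H_R(Z)+v\subset H_r(Z+v)$ whenever $D_R+v\subset D_r$.

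\subsection{Local Learnability}

Let $\Pb$ be a Borel probability measure on $\R^d$ and put $\|f\|=\int|f|\,d\Pb$. The risk of a model $g$ for the target $f$ is $\|g-f\|$, as in \cite{schmidt}. The targets form the space
\[
\Ec=\{f:\ f\text{ is real and entire, and }\|f\|<\infty\}.
\]
It is a real Fr\'echet space, in which the open sets
\[
U_{R,\delta}=\{f\in\Ec:\ |f|_R<\delta,\ \|f\|<\delta\}
\]
form a base of neighborhoods of zero.

A \emph{window} is a bounded Borel set $W\subset\R^d$ with $\Pb(W)>0$. Throughout, $S$ is the support of the restriction of $\Pb$ to $W$, and $Z_k$ are its iterated hulls. The window is \emph{determining} if every entire function that vanishes on $S$ vanishes on $\supp\Pb$. The learner receives independent points $X_1,X_2,\dots$ with law $\Pb$, and labels $Y_i=f(X_i)\one_W(X_i)$. Almost surely, the points that fall in $W$ form a dense subset of $S$.

\begin{definition}\label{def:height}
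Let $B$ be $\C$ or $L^1(\Pb)$. A \emph{rule} assigns to each $f\in\Ec$ a $B$-valued random variable $\Psi(f)$. It is a \emph{$0$-rule} if, for some $n$ and some Borel map $A$,
\[
\Psi(f)=A(X_1,Y_1,\dots,X_n,Y_n)\qquad\text{for every }f\in\Ec.
\]
It is a \emph{$k$-rule} if there are $(k-1)$-rules $\Psi_j$ such that $\Psi_j(f)\to\Psi(f)$ in probability for every $f\in\Ec$. The \emph{height} $\hgt(\Pb,W)$ is the least $k\ge1$ for which $f\mapsto f\in L^1(\Pb)$ is a $k$-rule, and is $\infty$ if there is none.
\end{definition}

Thus height at most $k$ means that there are algorithms, each using finitely many samples, whose outputs satisfy
\[
\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\hat f_{n_k,\dots,n_1}=f\qquad\text{for every }f\in\Ec.
\]
Height one is nonuniform learnability by a single algorithm, with a sample complexity that may depend on $f$. Every $k$-rule is a $(k+1)$-rule. By induction on $k$, a continuous function of finitely many $k$-rules is a $k$-rule.

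\begin{remark}
The maps $A$ may depend on $\Pb$ and $W$, and need not be linear, continuous or computable. Requiring polynomial outputs, as in \cite{schmidt}, does not change the height when polynomials are dense in $L^1(\Pb)$, as they are for subgaussian $\Pb$. Indeed, in each innermost sequence we may replace the $j$th output by the first rational polynomial within distance $1/j$ of it.
\end{remark}

\section{The Height Theorem}\label{sec:main}

We state the theorem in Section~\ref{sub:theorem}, describe the argument, and deduce the result from six lemmas. The lemmas are proved in Section~\ref{sub:lemmas}.

\subsection{The Theorem}\label{sub:theorem}

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\Pb$ be a Borel probability measure on $\R^d$, and let $W$ be a window.
\begin{enumerate}
\item If $\supp\Pb$ is compact, then
\[
\hgt(\Pb,W)=\inf\{k\ge1:\ \supp\Pb\subset H_R(Z_{k-1})\text{ for some }R\}.
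\]
\item If $W$ is determining, then $\hgt(\Pb,W)\le d+1$. If also $\supp\Pb$ is compact, then $\hgt(\Pb,W)\le d$.
\item Both bounds are attained. There is a compactly supported measure on $\R^d$ for which every window of diameter at most $1$ is determining and has height $d$. There is a subgaussian measure for which every such window is determining and has height $d+1$.
\item If $\supp\Pb$ is unbounded, then $\hgt(\Pb,W)\ge2$, with equality when $\Pb$ has a density.
\item Let $M:[0,\infty)\to(0,\infty)$ be continuous. If $W$ is determining, one sequence of $0$-rules, constructed from $M$ and $W$ alone, converges almost surely to $f$ in $L^1(\Pb)$ for every $f\in\Ec$ with $\sup_{z\in\C^d}|f(z)|/M(|z|)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $M(r)=e^{r^2}$, part 5 covers all the targets in \cite{schmidt}, for every $K$ at once. Part 4 shows that a growth restriction is needed even on the Gaussian line. In part 3 every small window is equally bad, so a better choice of expansion point does not help.
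\end{remark}

The idea is that one limit continues $f$ from $Z_{k-1}$ to $Z_k$, and no farther. Interpolation performs the continuation. The process stops after $d$ steps because a component that is new at step $k$ has dimension at least $k$. One more limit controls the tails of $\Pb$. For the lower bound, we add a random function to the target, which makes every algorithm continuous on average. We then use Baire's theorem to follow how much continuity survives each limit.

The first two lemmas give the upper bounds.

\begin{lemma}\label{lem:interp}
Let $k\ge1$. If $z\in H_R(Z_{k-1})$, then $f\mapsto f(z)$ is a $k$-rule. If $K\subset H_R(Z_{k-1})\cap\R^d$ is compact, then $f\mapsto f\one_K$ is a $k$-rule.
\end{lemma}

\begin{lemma}\label{lem:dim}
The set $Z_d$ is analytic in $\C^d$, and each of its compact subsets lies in $H_R(Z_{d-1})$ for some $R$.
\end{lemma}

The examples come from the entire curves $\gamma_d:\C\to\C^d$ defined by
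\[
\gamma_1(t)=t,\qquad \gamma_d(t)=\big(t\sin t,\ \gamma_{d-1}(\sin t)\big).
\]
The arc $\Gamma=\gamma_d([0,1])$ lies in $[0,1]^d$. The map $\gamma_d$ is injective on $[0,1]$, since its last coordinate is increasing there.

\begin{lemma}\label{lem:curve}
Let $S$ be an infinite compact subset of $\Gamma$. Then no nonzero entire function vanishes on $S$, and
\[
Z_k\subset\C^{k-1}\times\gamma_{d-k+1}(\C)\qquad(1\le k\le d).
\]
Moreover, every real point $x$ of $Z_{d-1}$ satisfies $|x_d|\le1$.
\end{lemma}

Let $\tau_0$ be the topology on $\Ec$ given by the seminorm $\sup_S|h|$. Let $\Bc_0$ be the set of $\tau_0$-continuous functions $\Ec\to[0,1]$, and let $\Bc_j$ be the set of pointwise limits of sequences in $\Bc_{j-1}$.

\begin{lemma}\label{lem:smooth}
If $\hgt(\Pb,W)\le k$, then $h\mapsto\min(1,\|h\|)$ belongs to $\Bc_k$.
\end{lemma}

For the last two lemmas, fix $k\ge1$, regard $\Pb$ as a measure on $\C^d$, and suppose that for some $R_0$
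\begin{equation}\label{eq:star}
S\subset D_{R_0}\qquad\text{and}\qquad\Pb(Z_{k-1}\setminus D_{R_0})=0.
\end{equation}
For $1\le j\le k$ and $R\ge R_0$, define a seminorm on $\Ec$ by
\[
q_{j,R}(h)=\inf\big\{|h-F|_R:\ F\in\Oc(D_{R+1}),\ F=0\text{ on }Z_{j-1}\cap D_{R+1}\big\}.
\]
It increases with $R$ and is at most $|h|_R$. Let $\tau_j$ be the topology generated by the $q_{j,R}$ with $R\ge R_0$. Each of $\tau_0,\dots,\tau_k$ is coarser than the Fr\'echet topology. Topological terms in $\Ec$ refer to the Fr\'echet topology unless another is named.

\begin{lemma}\label{lem:closure}
Assume \eqref{eq:star}, and let $1\le j\le k$ and $R\ge R_0$. If $h\in\Ec$ and $q_{j,R+1}(h)<\delta$, then $h$ lies in the $\tau_{j-1}$-closure of $U_{R,\delta}$.
\end{lemma}

\begin{lemma}\label{lem:baire}
Assume \eqref{eq:star}, and let $0\le j\le k$. For every $G\in\Bc_j$ there is a dense $G_\delta$ set $C\subset\Ec$ such that $G|_C$ is $\tau_j$-continuous.
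\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the lower bounds follow from one implication:
\begin{equation}\label{eq:key}
\text{if \eqref{eq:star} holds and }\hgt(\Pb,W)\le k,\text{ then }\supp\Pb\subset H_{R+1}(Z_{k-1})\text{ for some }R.
\end{equation}
To prove it, let $G(h)=\min(1,\|h\|)$. By Lemmas~\ref{lem:smooth} and~\ref{lem:baire}, the restriction of $G$ to some dense $G_\delta$ set $C$ is $\tau_k$-continuous. We claim that for some $R\ge R_0$ and $L<\infty$,
\begin{equation}\label{eq:dominate}
\|h\|\le L\,q_{k,R}(h)\qquad\text{for all }h\in\Ec.
\end{equation}
If not, there are $h_i\in\Ec$ with $\|h_i\|=1$ and $q_{k,R_0+i}(h_i)<1/i$, so $h_i\to0$ in $\tau_k$. By Baire's theorem we can choose $h\in C\cap\bigcap_i(C-h_i)$ with $\|h\|<1/3$. The points $h+h_i$ lie in $C$ and tend to $h$ in $\tau_k$. But $G(h+h_i)\ge2/3$ and $G(h)<1/3$, a contradiction.

Fix $T>R$ and a coordinate $i$, and apply \eqref{eq:dominate} to $h_N(z)=(z_i/T)^N\exp(-\sum_l z_l^2)$. Since $|h_N|_R\to0$, we get
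\[
\int_{|x_i|\ge T}e^{-|x|^2}d\Pb\le\|h_N\|\to0.
\]
Hence $\supp\Pb\subset[-R,R]^d$, and $\Ec$ contains all real polynomials. Now let $F\in\Oc(D_{R+1})$ be real and vanish on $Z_{k-1}\cap D_{R+1}$. Its Taylor polynomials $p_n$ converge to $F$ uniformly on $\overline{D_R}$. So $q_{k,R}(p_n)\to0$, and $\|F\|=\lim\|p_n\|=0$ by \eqref{eq:dominate}. Thus $F$ vanishes on $\supp\Pb$. If $F$ is not real, apply this to $(F+F^*)/2$ and $(F-F^*)/(2\sqrt{-1})$. This proves \eqref{eq:key}.

\emph{Part 1.} If $\supp\Pb$ is compact, then \eqref{eq:star} holds for every $k$. Combine \eqref{eq:key} with Lemma~\ref{lem:interp} for $K=\supp\Pb$.

\emph{Part 2.} By Lemma~\ref{lem:dim} and (A2), $Z_d$ is the common zero set of a family of entire functions. These vanish on $S$, so $\supp\Pb\subset Z_d$. Put $K_m=\supp\Pb\cap[-m,m]^d$. By Lemmas~\ref{lem:dim} and~\ref{lem:interp}, $f\mapsto f\one_{K_m}$ is a $d$-rule. These rules converge to $f$ in $L^1(\Pb)$. If the support is compact, they equal $f$ for large $m$.

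\emph{Part 3.} Let $e_d$ be the last coordinate vector and put $\Gamma_j=\Gamma+3je_d$. Let $\mu_j$ be the law of $\gamma_d(t)+3je_d$ for $t$ uniform on $[0,1]$. Set
\[
\Pb'=\tfrac12(\mu_0+\mu_1),\qquad \Pb''=c\sum_{j\ge0}e^{-j^2}\mu_j,
\]
where $c$ normalizes the mass. Both measures are atomless. The second satisfies $\Pb''(|x|>T)\le e^{-c'T^2}$ for some $c'>0$ and all $T\ge0$. For large $T$ this follows from the weights, and for bounded $T$ it follows from $|\gamma_d(t)|\le\sqrt d\,t$ on $[0,1]$.

The arcs are at distance at least $2$ from one another. A window of diameter at most $1$ therefore meets only one of them, say $\Gamma_j$, and $S$ is an infinite compact subset of $\Gamma_j$. By Lemma~\ref{lem:curve} and translation, the window is determining, and the real points of $Z_{d-1}$ satisfy $|x_d-3j|\le1$. So $Z_{d-1}$ misses every other arc.

For $\Pb'$ this gives $\supp\Pb'\not\subset Z_{d-1}$, and the height is at least $d$ by part 1. For $\Pb''$ it gives \eqref{eq:star} with $k=d$. Since $\supp\Pb''$ is unbounded, \eqref{eq:key} shows that the height exceeds $d$. Part 2 gives equality in both cases.

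\emph{Part 4.} Condition \eqref{eq:star} always holds for $k=1$, because $Z_0=S$ is bounded. By \eqref{eq:key}, height one forces bounded support. If $\Pb$ has a density, then $S$ has positive Lebesgue measure. A nonzero real analytic function on a cube cannot vanish on such a set, so $H_R(S)=D_R$ for large $R$. By Lemma~\ref{lem:interp}, each $f\mapsto f\one_{K_m}$ is a $1$-rule, and the height is at most $2$.

\emph{Part 5.} We use the power function of kernel interpolation \cite{wendland}. Let $\mathcal H$ be the space of entire functions that are square integrable on $\C^d$ against the weight $M(|z|)^{-2}e^{-|z|^2}$. This is a reproducing kernel Hilbert space containing all the targets in question. Let $L_n$ be the span of the kernels at those of $X_1,\dots,X_n$ that lie in $W$. Let $f_n$ be the projection of $f$ onto $L_n$, which is the interpolant of least norm, and let $\rho_n(x)$ be the distance from the kernel at $x$ to $L_n$. Both are Borel functions of the data, and
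\[
|f(x)-f_n(x)|\le\|f\|_{\mathcal H}\,\rho_n(x).
\]
Almost surely, a function orthogonal to every $L_n$ vanishes on $S$, and hence on $\supp\Pb$. Thus $\rho_n\to0$ pointwise on $\supp\Pb$. Output $\operatorname{Re}f_n(x)$ where $\rho_n(x)\le1$ and $|x|\le n$, and output $0$ elsewhere. The error tends to zero pointwise on $\supp\Pb$ and is bounded by $\|f\|_{\mathcal H}+|f|$. Dominated convergence finishes the proof.
\end{proof}

\begin{remark}
The difficulty is already present in a single prediction. Let $d\ge2$, and let $p\in\R^d$ lie outside $\C^{d-2}\times\gamma_2(\C)$, as Lebesgue almost every point does. Take $\Pb=\frac12(\mu_0+\delta_p)$ and $W=\Gamma$. In $L^1(\Pb)$ we have $f=f\one_\Gamma+f(p)\one_{\{p\}}$, and the first term is a $1$-rule. Since $p\notin Z_{d-1}$, part 1 shows that $f\mapsto f(p)$ is not a $(d-1)$-rule. It is a $d$-rule, because $Z_d=\C^d$. The case $d=2$, $p=(0,1)$ is the example in the introduction.

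The rules constructed for parts 1 and 2 use knowledge of the marginal. We have not determined how many limits are needed when the marginal is unknown and there is no growth bound, although our lower bounds still apply.
\end{remark}

\subsection{Proofs of Lemmas}\label{sub:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We use induction on $k$, and enlarge $R$ so that $\overline W\subset D_R$. If $k=1$, the nodes at stage $n$ are those of $X_1,\dots,X_n$ that lie in $W$. If $k\ge2$, they are the first $n$ terms of a fixed dense sequence in $Z_{k-1}\cap D_R$.

In the Bergman space $L^2(D_R)\cap\Oc(D_R)$, let $f_n$ be the projection of $f$ onto the span of the reproducing kernels at these nodes. It depends linearly on the values of $f$ at the nodes, with coefficients that are Borel functions of the nodes. Hence $f_n(z)$ and $(\operatorname{Re}f_n)\one_K$ are $(k-1)$-rules. This holds by definition if $k=1$, and by the induction hypothesis otherwise.

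The spans increase, so $f_n$ converges to some $f_\infty$ in norm, and therefore uniformly on compact subsets of $D_R$. The function $f-f_\infty$ vanishes at every node. Almost surely it vanishes on $Z_{k-1}\cap D_R$, and so on $H_R(Z_{k-1})$. Thus $f_n(z)\to f(z)$ and $(\operatorname{Re}f_n)\one_K\to f\one_K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
We prove the following by induction on $k\ge0$.
\begin{quote}
For every $R$, each irreducible component $Y$ of $H_R(Z_k)$ with $\dim Y\le k$ is contained in $Z_k$.
\end{quote}
Let $V'$ be the union of the other components, and put $A=(Z_k\cap Y)\setminus V'$. If $X$ is analytic in $D_R$ and contains $A$, then $X\cup V'$ contains $Z_k\cap D_R$. It therefore contains $H_R(Z_k)$, and irreducibility gives $Y\subset X$. In particular $A$ is nonempty. This settles the case $k=0$, where $Y$ is a point.

Let $k\ge1$. If $A\subset Z_{k-1}$, take $X=H_R(Z_{k-1})$ to get $Y\subset X\subset Z_k$. Otherwise choose $z\in A\setminus Z_{k-1}$. For some $r\ge R$, the point $z$ lies on an irreducible component $Y'$ of $H_r(Z_{k-1})$. Since $Y'\not\subset Z_{k-1}$, the induction hypothesis gives $\dim Y'\ge k$. Now $Y'\cap D_R\subset Z_k\cap D_R\subset H_R(Z_k)$, and the last set coincides with $Y$ near $z$. So $Y'\cap Y$ has dimension at least $k\ge\dim Y$. By (A1), $Y\subset Y'\subset Z_k$. This completes the induction.

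For $k=d$ the statement applies to every component. Thus $Z_d\cap D_R=H_R(Z_d)$ for all $R$, and $Z_d$ is analytic.

Finally, let $K\subset Z_d\cap D_R$ be compact. It meets finitely many components of $Z_d\cap D_R$. Each such component $Y$ is the increasing union of its analytic subsets $Y\cap H_m(Z_{d-1})$, over integers $m\ge R$. By (A1) and Baire's theorem, one of these subsets is all of $Y$. Hence $K\subset H_m(Z_{d-1})$ for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
We start with uniqueness, using the argument familiar from Osgood's example \cite{osgood}. Suppose that $G\ne0$ is entire on $\C^2$ and that $G(t\sin t,\sin t)=0$ for all $t$. Let $G_m$ be the lowest nonzero homogeneous part of $G$ at the origin, of degree $m$. Dividing by $\sin^m t$ and letting $t\to j\pi$ gives $G_m(j\pi,1)=0$ for every integer $j$. Then $G_m=0$, a contradiction.

An entire function $F$ that vanishes on $S$ vanishes on $\gamma_d(\C)$, by the identity theorem for $F\circ\gamma_d$. For $d=1$ this means $F=0$. For $d\ge2$, the preceding paragraph shows that $G(w,s)=F(w,\gamma_{d-1}(s))$ is identically zero. So each $F(w,\cdot)$ vanishes on $\gamma_{d-1}(\C)$, and $F=0$ by induction on $d$.

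Next we claim that for bounded $B\subset\C$, for $1\le m\le d$, and for every $R$,
\begin{equation}\label{eq:piece}
H_R\big(\C^{d-m}\times\gamma_m(B)\big)\subset\C^{d-m}\times\gamma_m(\C).
\end{equation}
This is trivial for $m=1$, so let $m\ge2$. Choose an integer $N\ge0$ so that $\rho=(N+\frac12)\pi$ exceeds $R$ and the square $\Omega=\{|\operatorname{Re}t|<\rho,\ |\operatorname{Im}t|<\rho\}$ contains $B$. On the vertical sides $|\sin t|=\cosh(\operatorname{Im}t)\ge1$, and on the horizontal sides $|\sin t|\ge\sinh\rho\ge1$. So the first coordinate of $\gamma_m$ has modulus greater than $R$ on $\partial\Omega$.

Let $\Delta$ be the disc of radius $R$. It follows that $\gamma_m:\Omega\cap\gamma_m^{-1}(\Delta^m)\to\Delta^m$ is proper, and its image $X$ is analytic by (A4). The set $\Delta^{d-m}\times X$ is analytic in $D_R$ and contains $(\C^{d-m}\times\gamma_m(B))\cap D_R$. This proves \eqref{eq:piece}.

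Taking $m=d$ and $B=[0,1]$ gives $Z_1\subset\gamma_d(\C)$. Suppose the stated inclusion holds for some $k<d$. A point of $Z_k\cap D_R$ then has the form
\[
\big(w,\ t\sin t,\ \gamma_{d-k}(\sin t)\big),\qquad w\in\C^{k-1},\quad|t\sin t|<R.
\]
Considering $|t|\ge1$ and $|t|<1$ separately, we find $|\sin t|\le R+2$. Thus $Z_k\cap D_R\subset\C^k\times\gamma_{d-k}(B)$ for a bounded set $B$. By \eqref{eq:piece}, $H_R(Z_k)\subset\C^k\times\gamma_{d-k}(\C)$, which is the inclusion for $k+1$.

The last assertion is clear for $d=1$. For $d\ge2$, the last two coordinates of a real point of $Z_{d-1}$ are $t\sin t$ and $\sin t$ for some $t\in\C$. Either $\sin t=0$, or $t$ is a quotient of real numbers. In both cases $|\sin t|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $(\theta_\alpha)_{\alpha\in\N^d}$ be independent and uniform on $[-1,1]$, independent of the sample, and put
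\[
\xi(z)=\exp\Big(-\sum_l z_l^2\Big)\sum_\alpha\theta_\alpha\frac{z^\alpha}{\alpha!}.
\]
Then $\xi\in\Ec$, since $|\xi(x)|\le\exp(-|x|^2+\sum_l|x_l|)$ on $\R^d$. For distinct real points $x_1,\dots,x_m$, the vector $(\xi(x_1),\dots,\xi(x_m))$ has a density. Indeed, some $m$ monomials have linearly independent vectors of values at these points. Conditionally on the remaining coefficients, the vector is an invertible affine image of a uniform point in a cube.

For a $j$-rule $\Psi$ with values in $L^1(\Pb)$, define
\[
G_\Psi(h)=\Eb_\xi\,\Eb_X\min\big(1,\|\Psi(\xi+h)-\xi\|\big).
\]
For a $0$-rule the inner expectation is measurable in $(\theta_\alpha)$. If $\Psi_i(f)\to\Psi(f)$ in probability for every $f$, then the inner expectations converge for every $\xi$ and $h$. By induction $G_\Psi$ is well defined, and bounded convergence gives $G_{\Psi_i}\to G_\Psi$ pointwise. For $\Psi(f)=f$ we have $G_\Psi(h)=\min(1,\|h\|)$. It therefore suffices to show that $G_\Psi\in\Bc_0$ for every $0$-rule.

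We use the following observation. Let $a:\R^m\to L^1(\Pb)$ be Borel, let $V$ be a random vector with a density, and let $v_i\to0$. Then $a(V+v_i)\to a(V)$ in probability. To see this, use Lusin's theorem to choose a compact set $K$ that contains $V$ with probability greater than $1-\varepsilon$ and for which $a|_K$ is continuous. The law of $V+v_i$ tends to that of $V$ in total variation. So for large $i$ both vectors lie in $K$ with probability greater than $1-3\varepsilon$, and uniform continuity on $K$ proves the observation.

Now let $\Psi$ be a $0$-rule and let $h_i\to h$ uniformly on $S$. Condition on the sample points that $\Psi$ uses, and let $x_1,\dots,x_m$ be the distinct ones in $W$. Almost surely they lie in $S$. The output is a Borel function $a$ of the $m$ labels, and is constant if $m=0$. Apply the observation with $V=((\xi+h)(x_l))_l$ and $v_i=((h_i-h)(x_l))_l$, and then integrate over the sample. We obtain
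\[
|G_\Psi(h_i)-G_\Psi(h)|\le\Eb\min\big(1,\|\Psi(\xi+h_i)-\Psi(\xi+h)\|\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Put
\[
I_r=[-r-\tfrac12,\,r+\tfrac12]^d,\qquad\sigma_{r,N}(z)=\sum_l\Big(\frac{z_l}{r+\frac12}\Big)^{2N}.
\]
The polynomial $\sigma_{r,N}$ is nonnegative on $\R^d$. As $N\to\infty$, it tends to $0$ uniformly on $D_r$, and to $\infty$ at every real point outside $I_r$.

We first show that for every real $u\in\Oc(D_{r+1})$ and every $\eta>0$, there is $g\in\Ec$ with
\begin{equation}\label{eq:cutoff}
|g-u|_r<\eta,\qquad\|g\|<\int_{I_r}|u|\,d\Pb+\eta.
\end{equation}
Choose a real polynomial $p$ with $|p-u|_{r+1/2}<\eta/2$, and put $g_N=p\,e^{-\sigma_{r,N}}$. Then $g_N\to p$ uniformly on $D_r$, and $|g_N|\le|p|$ on $I_r$. On $\R^d\setminus I_r$ we have $\sigma_{r,N}(x)\ge\max_l x_l^2/(r+\frac12)^2$, so the $g_N$ are uniformly bounded there and tend to zero. By bounded convergence, $g=g_N$ satisfies \eqref{eq:cutoff} for large $N$.

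By hypothesis there is $F\in\Oc(D_{R+2})$ that vanishes on $Z_{j-1}\cap D_{R+2}$ and satisfies $|h-F|_{R+1}<\delta$. Replacing $F$ by $(F+F^*)/2$, we may take it to be real.

\emph{The case $j=1$.} Apply \eqref{eq:cutoff} with $u=h-F$ and $r=R$. For all small $\eta$, the resulting $g$ lies in $U_{R,\delta}$. Since $u=h$ on $S$, we also have $\sup_S|g-h|<\eta$.

\emph{The case $j\ge2$.} Given $r\ge R+1$ and small $\eta>0$, we must find $g\in U_{R,\delta}$ with $q_{j-1,r}(h-g)<\eta$. Put $V=H_{r+1}(Z_{j-2})$. Since $V\subset Z_{j-1}$, the function $F$ vanishes on $V\cap D_{R+2}$. Apply (A3) on $D_{R+3/2}$, replace the coefficients $a_i$ by Taylor polynomials, and symmetrize as before. This gives a real $\tilde F\in\Oc(D_{r+1})$ with
\[
\tilde F=0\text{ on }V,\qquad|h-\tilde F|_{R+1}<\delta.
\]
By the Lindel\"of property, $V$ is the common zero set of countably many $F_i\in\Oc(D_{r+1})$. Choose $c_i>0$ so small that $Q=\sum_ic_iF_iF_i^*$ converges locally uniformly. Then $Q$ is real, vanishes on $V$, and is positive at the real points of $D_{r+1}\setminus V$. Set
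\[
u_N=(h-\tilde F)\exp(-Q\,\sigma_{R,N})\in\Oc(D_{r+1}).
\]
These functions are real, they equal $h$ on $V$, and they converge to $h-\tilde F$ uniformly on $D_R$. On $I_r$ they are bounded by $|h-\tilde F|$, and they tend to zero on $I_r\setminus(I_R\cup V)$. Since $V\subset Z_{k-1}$, condition \eqref{eq:star} gives $\Pb(V\setminus I_R)=0$. Therefore
\[
\limsup_N\int_{I_r}|u_N|\,d\Pb\le\sup_{I_R}|h-\tilde F|<\delta.
\]
Fix $N$ such that $|u_N|_R<\delta$ and $\int_{I_r}|u_N|\,d\Pb<\delta$, and apply \eqref{eq:cutoff} to $u_N$. For small $\eta$ we get $g\in U_{R,\delta}$ with $|g-u_N|_r<\eta$. The function $h-u_N\in\Oc(D_{r+1})$ vanishes on $V\supset Z_{j-2}\cap D_{r+1}$, so
\[
q_{j-1,r}(h-g)\le|(h-g)-(h-u_N)|_r<\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:baire}]
For $j=0$ take $C=\Ec$. Let $j\ge1$, and write $G=\lim_iG_i$ with $G_i\in\Bc_{j-1}$. By induction, after a countable intersection, there is a dense $G_\delta$ set $C'$ such that every $G_i|_{C'}$ is $\tau_{j-1}$-continuous. The sets
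\[
C_{m,n}=\{h\in C':\ |G_i(h)-G_n(h)|\le1/m\text{ for all }i\ge n\}
\]
are closed in $C'$ for $\tau_{j-1}$, and hence for the Fr\'echet topology. For each $m$ they cover the Baire space $C'$, so the union $O_m$ of their relative interiors is open and dense in $C'$. Put $C=\bigcap_mO_m$. This is a dense $G_\delta$ subset of $\Ec$.

Fix $h\in C$ and $m$, and choose $n$ with $h$ in the relative interior of $C_{m,n}$. The set
\[
J=\{g\in C_{m,n}:\ |G_n(g)-G_n(h)|\le1/m\}
\]
is $\tau_{j-1}$-closed in $C'$. It contains $C'\cap(h+U_{R,\delta})$ for some $R\ge R_0$ and $\delta>0$. This intersection is dense in the open set $h+U_{R,\delta}$, so the two have the same $\tau_{j-1}$-closure. By Lemma~\ref{lem:closure}, every $g\in C'$ with $q_{j,R+1}(g-h)<\delta$ lies in that closure, and therefore in $J$. Since $|G-G_n|\le1/m$ on $C_{m,n}$, every such $g$ satisfies $|G(g)-G(h)|\le3/m$. Thus $G|_C$ is $\tau_j$-continuous at $h$.
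\end{proof}

\end{document}
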